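Claude

*Autonomous unpublished manuscript*

*Research Article*

# A Sharp Dimension Threshold for Additive Nonlinear ICA with Hard-Edged Components, with Application to Remodeled Partially Linear Regression

Remodeling corrects a biased submodel by adjusting for latent independent components of a $q$-dimensional covariate. We study the estimation of these components when the covariate is an unknown additive nonlinear mixture of them. The components have smooth densities bounded away from zero on compact intervals. The mixing map has $r\ge3$ bounded derivatives and a uniformly well-conditioned Jacobian. We prove that the law of the covariate determines the mixing map, up to relabeling, with a stability bound that does not depend on $q$. As a result, consistent estimation in a loss averaged over the components is possible if and only if $q/n\to0$. When $n$ exceeds a fixed power of $q$, a second stage recovers all components, up to monotone transformations, with error $O(q^6n^{-(r-1)/(r+1)})$. In that range, for $r\ge4$ and under standard regression conditions, the parameter of interest can be estimated as if the components were observed. The estimators are not claimed to be computationally efficient.

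## 1. Introduction

Our starting point is the partially linear model

$$Y=\beta^TX+\gamma^TZ+f(U)+\varepsilon, \tag{1}$$

in which $\beta\in\mathbb R^p$ is the parameter of interest, $p$ is fixed, and $Z\in\mathbb R^q$ is a large centered nuisance covariate. Zeng, Wang and Lin [1], building on Gai et al. [2], use univariate adjustments to remove the bias caused by dropping $Z$. For nonnormal $Z$ they assume that

$$Z=F(S)=F_1(S_1)+\cdots+F_q(S_q), \tag{2}$$

where the $S_j$ are independent latent variables and the $F_j$ are unknown curves in $\mathbb R^q$. Their adjusted models then take the form

$$Y=\beta^TX+\sum_{j}g_j(S_j)+f(U)+\varepsilon . \tag{3}$$

The theorems in [1] treat the $S_j$ as observed, and the simulations use a linear algorithm for independent component analysis (ICA). The method therefore depends on a question left open there. Can the components in (2), which involves $q^2$ unknown functions, be estimated when $q$ is large, and accurately enough for inference on $\beta$?

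For linear mixing, identifiability is classical [3], and uniform components give the problem of learning a parallelepiped [4]. Auddy and Yuan [5] showed that the optimal sample size for linear ICA is linear in $q$. Unrestricted nonlinear mixing is not identifiable [6]. Identifiability is known for post-nonlinear mixtures [7] and conformal maps [8], and approximately for near-isometries [9]. Lachapelle et al. [10] treat additive maps, but their nonlinearity condition requires at least $2q$ observed coordinates and so excludes (2).

Singularities of the density have also been used for identification. Barin-Pacela et al. [11] recover quantized factors from jumps, and Manring and Huang [12] combine kinks with analytic mixing. Finite-sample bounds have been given for neural-network encoders by Lyu and Fu [13], who use auxiliary variables, and by Jiang [14], who reports linear scaling in the dimension. We know of no earlier sharp dimension threshold for a nonparametric class of nonlinear mixtures without auxiliary information.

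The conditions of [1] give the retained components compact support and densities bounded away from zero. We impose these hard edges on all components, and assume that $F$ is smooth and well conditioned. We prove that $F$ can then be estimated consistently exactly when $q=o(n)$, the same threshold as for linear mixing. When $n$ exceeds a fixed power of $q$ and $F$ has four bounded derivatives, the components are separated faster than $n^{-1/2}$, and estimating them has no first-order effect on inference for $\beta$ in (3).

The main step is a stability inequality with no dependence on the dimension. Its proof has two parts. First, a sum of two nondegenerate independent log-concave variables has no jump in its density. This forces two nearby models to have matching faces. Second, additivity makes the hypersurfaces $\{S_j=x\}$ translates of a face. This carries the matching into the interior by a one-dimensional Gronwall argument.

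Section 2 gives the estimators and theorems. Section 3 has examples, and Section 4 discusses limitations. The regression conditions and all proofs are in the appendix.

## 2. New Estimators for the Components and the Parameter of Interest

Fix an integer $r\ge3$ and a number $M\ge2$, and let $q\ge2$. The letters $c,C$ denote positive constants that depend only on $r$ and $M$, and also on $p$ in Theorem 5. We write $|\cdot|$ for the Euclidean or Frobenius norm.

### 2.1. The Mixing Model

The distribution functions of the components can be absorbed into the $F_j$. We may therefore take $S$ uniform on $Q=[0,1]^q$. Let $\mathcal F$ be the class of maps $F(s)=\sum_jF_j(s_j)$ such that

- $F_j\in C^r([0,1];\mathbb R^q)$, $\int_0^1F_j=0$, and $|F_j^{(k)}|\le M$ for $1\le k\le r$;
- the singular values of $DF(s)$ lie in $[1/M,M]$ for all $s\in Q$.

Neither sparsity nor closeness to a linear map is assumed. Section A.1 extends each $F\in\mathcal F$ to a diffeomorphism of $\mathbb R^q$, and $F^{-1}$ refers to this extension. We observe independent $Z_1,\dots,Z_n$ with the law $P_F$ of $F(S)$.

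A *relabeling* $\iota$ permutes the coordinates of $s$ and replaces some $s_j$ by $1-s_j$. Since $P_{F\circ\iota}=P_F$, we use the loss

$$d(G,F)^2=\min_\iota\frac1q\int_Q|G(\iota s)-F(s)|^2\,ds. \tag{4}$$

For $G\in\mathcal F$, this is comparable to the average squared error of the recovered components, $\min_\iota q^{-1}E|G^{-1}(Z)-\iota S|^2$. The minimax risk over all $L^2(Q;\mathbb R^q)$-valued estimators is

$$\mathcal R_{n,q}=\inf_{\widehat F}\sup_{F\in\mathcal F}E\,d(\widehat F,F).$$

We also use

$$w(F,G)=q^{-1/2}W_1(P_F,P_G),\qquad \ell(G,F)=\min_\iota\int_Q\big|\operatorname{off}D\{(G\circ\iota)^{-1}\circ F\}\big|\,ds. \tag{5}$$

Here $W_1$ is the Euclidean Wasserstein distance, and "off" deletes the diagonal of a matrix. The loss $\ell$ measures how much the recovered components remain mixed. It is a version of the nonlinear Amari distance [15].

### 2.2. Two-Stage Estimation

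*First stage.* Let $q\le n$ and $\epsilon=(q/n)^{1/3}$. Take a smallest set $\mathcal G\subset\mathcal F$ such that every $F\in\mathcal F$ has some $G\in\mathcal G$ with $\max_j\sup|F_j-G_j|\le\epsilon$. For each pair in $\mathcal G$, choose a 1-Lipschitz function that attains the $W_1$ distance between their laws. Let $\mathcal U$ be the set of these functions, and put

$$\widehat G=\arg\min_{G\in\mathcal G}\max_{u\in\mathcal U}\Big|\frac1n\sum_{k=1}^nu(Z_k)-\int u\,dP_G\Big|. \tag{6}$$

This is the minimum distance method of Yatracos [16], with Lipschitz test functions.

*Second stage.* Put $\|G\|_*=\sum_j(\sup|G_j|+\sup|G_j'|)$, with suprema over $[0,1]$. Let $\tau=c_1q^{-10}$ for a sufficiently small $c_1=c_1(r,M)$. Choose $\check G$ to minimize, to within $1/n$,

$$\operatorname{vol}\{\widehat G^{-1}(G(Q))\}\quad\text{subject to}\quad G\in\mathcal F,\quad\|G-\widehat G\|_*\le\tau,\quad Z_1,\dots,Z_n\in G(Q). \tag{7}$$

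If no $G$ is feasible, put $\check G=\widehat G$. Minimum volume fitting comes from the theory of support estimation [17].

Let $\check S_{kj}$ be the $j$th coordinate of $\check G^{-1}(Z_k)$. Let $\widehat S_{kj}$ be its rank among $\check S_{1j},\dots,\check S_{nj}$, divided by $n$, with ties broken by index. Regress $Y_k$ by least squares on $X_k$ and on univariate polynomials of degree at most $L=\lceil n^{1/7}\rceil$ in each of $\widehat S_{k1},\dots,\widehat S_{kq},U_k$. The coefficient of $X_k$ is $\widehat\beta$.

### 2.3. Stability and Asymptotic Properties

**Theorem 1.** *For every $q\ge2$ and all $F,G\in\mathcal F$,*

$$w(F,G)\le d(G,F)\le C\,w(F,G)^{1/104}.$$

*The constant does not depend on $q$.*

**Theorem 2.** *If $q\le n$ and $F\in\mathcal F$, then $d(\widehat G,F)\le C(q/n)^{1/312}$ with probability at least $1-2\exp(-n^{1/3})$. For all $n$ and $q\ge2$,*

$$c\max\{n^{-1/2},\ \min(1,q/n)\}\le\mathcal R_{n,q}\le C(q/n)^{1/312}.$$

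*In particular, $\mathcal R_{n,q}\to0$ if and only if $q/n\to0$.*

*Remark 3.* The lower bound $c\min(1,q/n)$ is proved with linear maps when $q$ is large. The upper bound tolerates blurred edges. Suppose that (6) is computed from arbitrary $Z_k'$ with $n^{-1}\sum_k|Z_k'-Z_k|\le\nu\sqrt q$. Then $d(\widehat G,F)\le C\{(q/n)^{1/3}+\nu\}^{1/104}$ with the same probability.

The second stage controls every component.

**Theorem 4.** *There is a constant $C_0=C_0(r,M)\ge100$ such that the following hold whenever $n\ge q^{C_0}$.*

(i) *Let $F\in\mathcal F$. With probability at least $1-3\exp(-n^{1/(r+1)})$, after a relabeling of $\check G$, there are increasing functions $\phi_j$ with $c\le\phi_j'\le C$ such that*

$$\sup_{s\in Q}\big|\check G^{-1}(F(s))-(\phi_j(s_j))_{j\le q}\big|+\ell(\check G,F)\le Cq^6n^{-(r-1)/(r+1)}. \tag{8}$$

(ii) *Every $\mathcal F$-valued estimator $G$ satisfies $\sup_{F\in\mathcal F}E\,\ell(G,F)\ge c\,n^{-(r-1)/(r+1)}$.*

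(iii) *If $r\ge4$, then $cn^{-1/2}\le\mathcal R_{n,q}\le Cn^{-1/2}$.*

**Theorem 5.** *Suppose that (2) and (3) hold, with $F\in\mathcal F$ and the sum in (3) taken over $j\le q$. Assume conditions (C1)–(C3) of the appendix, $r\ge4$, and $n\ge q^{C_0}$. Then, as $n\to\infty$,*

$$\sqrt n(\widehat\beta-\beta)=\Sigma^{-1}\frac1{\sqrt n}\sum_{k=1}^nV_k\varepsilon_k+o_p(1),\qquad \sqrt n\,\Sigma^{1/2}(\widehat\beta-\beta)\xrightarrow{\mathscr D}N(0,\sigma^2I_p). \tag{9}$$

*Here $V$ is the residual of $X$ after projection on additive functions of $(S,U)$, and $\Sigma=EVV^T$. The estimator that uses the true components has the same expansion.*

*Remark 6.* For fixed $q$, parts (i) and (ii) of Theorem 4 give the exact minimax rate for $\ell$ among $\mathcal F$-valued estimators. Its exponent does not depend on $q$. Model (1) is the case $g_j=\gamma^TF_j$ of Theorem 5. In general, $\sum_jg_j(S_j)$ is a nonadditive function of all $q$ observed covariates.

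### 2.4. Some Issues on Implementation

The estimators use $r$ and $M$, but need neither sample splitting nor the marginal laws of the components. We do not know how to compute (6) or (7) efficiently. Even for linear ICA, there is evidence that efficient algorithms need about $q^2$ observations [5].

## 3. Examples

No simulations are reported. The following examples show the role of the assumptions.

### 3.1. Dense Nonlinear Mixtures

For any orthogonal matrices $O_1,O_2$, the map

$$F(s)=O_1(s-\tfrac12\mathbf 1)+(4\pi)^{-1}O_2(\sin2\pi s_j)_{j\le q}$$

belongs to $\mathcal F$ with $M=(2\pi)^r$. Its distance $d$ from every affine map is at least a positive absolute constant. Thus no linear fit is consistent for $F$, whereas (6) is consistent when $q=o(n)$.

### 3.2. Failure outside the Model

Rotate each circle about the center of the unit square by an angle that depends smoothly on the radius and vanishes for radii above $1/3$. This preserves the uniform law (compare [6]), so Theorem 1 fails without additivity. Rotations of independent normal components show that additivity alone is not sufficient either.

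## 4. Some Remarks

The results justify replacing the latent components by estimates in the additive adjusted model, under the stated conditions. The later variable selection step of [1] is not analyzed here.

The threshold $q=o(n)$ is sharp, but the exponents $1/104$ and $1/312$ and the constant $C_0$ have not been optimized. The exact rate for $q\ll n\ll q^{C_0}$ remains open. In that range, our loss permits a vanishing fraction of poorly recovered components, and we make no claim about $\beta$. Densities that vanish at the ends of their support would need a different argument.

## Appendix

## A. Some Conditions and Proofs

### A.1. Regularity Conditions and Preliminaries

Conditions (C1)–(C3) are used only in Theorem 5. The observations are i.i.d., and their law may change with $n$ while $p,r,M,\sigma^2$ stay fixed.

**(C1)** The functions $f,g_j\in C^4[0,1]$ have derivatives of orders 1 to 4 bounded by $M$. Given $(X,S,U)$, the error has mean zero, variance $\sigma^2>0$, and fourth moment at most $M$.

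**(C2)** $U$ has a density on $[0,1]$ between $1/M$ and $M$. For all square integrable $u_0,\dots,u_q$,

$$\operatorname{Var}\Big\{u_0(U)+\sum_ju_j(S_j)\Big\}\ge\frac1M\Big\{\operatorname{Var}u_0(U)+\sum_j\operatorname{Var}u_j(S_j)\Big\}.$$

**(C3)** $X=m_0(U)+\sum_jm_j(S_j)+V$, where $m_0,\dots,m_q$ are $M$-Lipschitz and $E(V\mid U)=E(V\mid S_j)=0$ for each $j$. Also $E|V|^4\le M$ and $\Sigma=EVV^T\succeq I_p/M$. The regression $E(X\mid S,U)$ need not be additive.

Besides the lemmas of Fano and Assouad [18], we use the following standard facts.

- **(F1)** For the uniform law on a cube of side $h$ in any dimension, $\operatorname{Var}u\le h^2E|\nabla u|^2$ [19].
- **(F2)** An $A$-Lipschitz function of independent uniform variables on $[0,1]$ deviates from its mean by more than $t$ with probability at most $2e^{-t^2/(2A^2)}$ [19].
- **(F3)** A linear combination of independent uniform variables with standard deviation $v>0$ has a log-concave density bounded by $1/v$ [20].
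- **(F4)** A bounded set in $C^r[0,1]$ has uniform $\epsilon$-entropy $O(\epsilon^{-1/r})$ [21].
- **(F5)** A function $u$ on $[0,1]$ can be approximated uniformly by a polynomial of degree $L$ with error at most $C\sup_{|x-y|\le1/L}|u(x)-u(y)|$. If $u\in C^4$ and $L\ge4$, the error can be made at most $CL^{-4}\sup|u^{(4)}|$ [22].

*Extension.* Put $\kappa=1/(4M^2\sqrt q)$. Continue each $F_j$ to $[-\kappa,1+\kappa]$ by its Taylor polynomials of degree $r$ at the endpoints, and then along its tangent lines. On the enlarged interval, its derivatives of orders 1 to $r$ are bounded by $2M$.

At any $s\in\mathbb R^q$, $DF(s)$ is within $2M\kappa\sqrt q=1/(2M)$ of its value at the nearest point of $Q$. Its singular values therefore lie in $[1/(2M),2M]$. By Hadamard's global inverse theorem, $F$ is a diffeomorphism of $\mathbb R^q$, and both $F$ and $F^{-1}$ are $2M$-Lipschitz.

*Notation.* For $F,G\in\mathcal F$ put

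$$H=G^{-1}\circ F,\qquad K=H^{-1},\qquad B(s)=DH(s)^{-1}=DF(s)^{-1}DG(H(s)).$$

Each column of $DF$ depends on one coordinate, so $|DF(s)-DF(s')|\le C|s-s'|$. The same holds for $G$. With $c_0=1/(4M^2)$, it follows that

$$DH,\ DK,\ B\ \text{ have singular values in }[c_0,1/c_0]\text{ and are $C$-Lipschitz in Frobenius norm.} \tag{A.1}$$

If $|u|\asymp|v|\asymp1$ and the singular values of $A$ are of order one, then

$$\operatorname{dist}(Au,\mathbb RAv)\asymp\operatorname{dist}(u,\mathbb Rv)\asymp\operatorname{dist}(v,\mathbb Ru). \tag{A.2}$$

Let $e_i$ be the coordinate vectors and $\mathcal A=\bigcup_i\mathbb Re_i$. Write $B_i$ for the $i$th row of $B$, and $s^i$ for $s$ with its $i$th coordinate set to zero. Define

$$a_i(s)=\operatorname{dist}(B_i(s^i),\mathbb Re_i)\asymp\Big\{\sum_{j\ne i}\partial_jH_i(s^i)^2\Big\}^{1/2}. \tag{A.3}$$

The comparison is (A.2) with $A=DH^T$. Expectations of functions on $Q$ are taken under the uniform law.

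### A.2. Proof for Theorem 1

The first lemma matches the faces of the two models.

**Lemma A.1.** *Suppose that $w(F,G)\le\epsilon$, where $0<\epsilon\le c$. After a permutation of the summands of $G$,*

$$\sum_iEa_i^2\le Cq\,\epsilon^{1/52}.$$

*Proof.* Set $h=1/\lceil\epsilon^{-1/4}\rceil$, $\lambda=h^{1/13}$ and $\rho=\lambda^{17}$. Couple two uniform points $S,T$ of $Q$ so that $E|F(S)-G(T)|\le\epsilon\sqrt q$. Since $|F|,|G|\le M\sqrt q$ on $Q$,

$$E|S-K(T)|^2+E|T-H(S)|^2\le C\epsilon q\le Ch^4q. \tag{A.4}$$

*Step 1: linearization.* Let $I$ be uniform on $\{1,\dots,q\}$ and independent of $(S,T)$. Divide $Q$ into cubes of side $h$. Write $T=t_0+h\xi$, where $t_0$ is the center of the cube containing $T$. Given $(I,t_0)$, the vector $\xi$ is uniform on $[-1/2,1/2]^q$. Put

$$m=E\{K_I(T)\mid I,t_0\},\qquad v=E\{\nabla K_I(T)\mid I,t_0\},\qquad\Lambda=m+h\,v\cdot\xi.$$

By (A.1), $\sum_i|\nabla^2K_i|^2=\sum_k|\partial_kDK|^2\le Cq$ almost everywhere. Applying (F1) in each cube gives $E|\nabla K_I(T)-v|^2\le Ch^2$. Applying it again gives $E(K_I(T)-\Lambda)^2\le Ch^4$. Since $B(S)=DK(H(S))$, (A.1) and (A.4) yield

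$$E(S_I-\Lambda)^2\le Ch^4,\qquad E|B_I(S)-v|^2\le Ch^2. \tag{A.5}$$

*Step 2: an edge forces a coordinate direction.* By Chebyshev's inequality, (F2), and $|v|\le C$,

$$P(|S_I-\Lambda|>\rho)+P(|\Lambda-m|>h/\lambda)\le C\lambda^{18}. \tag{A.6}$$

Consider the events $\mathcal B=\{\operatorname{dist}(v,\mathcal A)\ge\lambda\}$ and $\mathcal N=\{|m|\le2h/\lambda\}$. Both are determined by $(I,t_0)$. Outside the two events in (A.6), $\mathcal N$ implies $S_I\le4h/\lambda$. Hence $P(\mathcal N)\le C\lambda^{12}$.

On $\mathcal B$, the coordinates of $v$ split into two groups, each of norm at least $\lambda/2$. If the largest entry has size at least $\lambda/2$, separate it from the others. Otherwise, collect entries until their norm first reaches $\lambda/2$.

By (F3), the conditional density of $\Lambda-m$ is then a convolution of two unimodal densities bounded by $C/(h\lambda)$. Its Lipschitz constant is at most the supremum of one times the total variation of the other, and so is at most $C/(h\lambda)^2$. Therefore, on $\mathcal B$,

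$$P(-\rho\le\Lambda\le2\rho\mid I,t_0)\le P(-4\rho\le\Lambda<-\rho\mid I,t_0)+C\lambda^6.$$

The event $\Lambda<-\rho$ implies $|S_I-\Lambda|>\rho$. Also, outside the events in (A.6), $S_I\le\rho$ implies both $-\rho\le\Lambda\le2\rho$ and $\mathcal N$. Integrating over $\mathcal B\cap\mathcal N$ gives

$$P(\mathcal B,\ S_I\le\rho)\le C\lambda^{18}+C\lambda^6P(\mathcal N)\le C\lambda\rho.$$

Thus $E\{\operatorname{dist}(v,\mathcal A)\mid S_I\le\rho\}\le C\lambda$. Moreover, (A.1) and (A.5) give

$$E\{|B_I(S^I)-v|\mid S_I\le\rho\}\le C\rho+Ch/\sqrt\rho\le C\lambda.$$

The variable $S_I$ is independent of $(I,S^I)$. Consequently the numbers $\eta_i=E\operatorname{dist}(B_i(S^i),\mathcal A)$ satisfy

$$\sum_i\eta_i\le C\lambda q. \tag{A.7}$$

*Step 3: one direction for each face.* Fix $i$, and let

$$E_k=\{s\in Q:\operatorname{dist}(B_i(s^i),\mathbb Re_k)\le c_0/4\}.$$

The union of these sets has measure at least $1-C\eta_i$. We have $|B_{ik}(s^i)|\ge3c_0/4$ on $E_k$, and $|B_{ik}(s^i)|\le c_0/4$ on every other $E_l$. By (A.1), the sets are separated by a distance $2c'$ that depends only on $M$.

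Put $\chi_k=(1-\operatorname{dist}(\cdot,E_k)/c')_+$, with $\chi_k=0$ if $E_k$ is empty. The sets $\{\chi_k>0\}$ are disjoint, and all the gradients vanish almost everywhere on $\bigcup_lE_l$. By (F1), $\sum_k\operatorname{Var}\chi_k\le C\eta_i$. Since $\sum_kE\chi_k\le1$,

$$\max_kE\chi_k\ge\sum_k(E\chi_k)^2=\sum_kE\chi_k^2-\sum_k\operatorname{Var}\chi_k\ge1-C\eta_i.$$

Hence some $E_{k(i)}$ has measure at least $1-C\eta_i$. On this set $\mathbb Re_{k(i)}$ is the nearest axis, so

$$E\operatorname{dist}(B_i(S^i),\mathbb Re_{k(i)})\le C\eta_i. \tag{A.8}$$

*Step 4: distinct faces have distinct directions.* Suppose that $k(i)=k(i')=k$ with $i\ne i'$. Some combination of $B_i(s)$ and $B_{i'}(s)$ with a unit coefficient vector has zero $k$th entry. Thus (A.1) gives

$$c_0\le\operatorname{dist}(B_i(s^i),\mathbb Re_k)+\operatorname{dist}(B_{i'}(s^{i'}),\mathbb Re_k)+C(s_i+s_{i'}).$$

Average over $\{s_i,s_{i'}\le\rho_0\}$ for a small constant $\rho_0$. By (A.8), $\eta_i+\eta_{i'}\ge2c''$ for a constant $c''>0$.

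Hence $k(\cdot)$ is injective on $\{i:\eta_i<c''\}$. Extend this restriction to a permutation, and reorder $G$ so that the permutation is the identity. Since $a_i\le C$, we now have $Ea_i^2\le C\eta_i$ for every $i$, including those with $\eta_i\ge c''$. The lemma follows from (A.7) and $\lambda\le\epsilon^{1/52}$. ∎

The second lemma passes from the faces to the interior.

**Lemma A.2.** *For any $F,G\in\mathcal F$ there are functions $\omega_j\ge0$ on $Q$ and $\phi_j\in C^1[0,1]$ with the following properties, where $\phi(s)=(\phi_j(s_j))_{j\le q}$.*

(a) $\sum_jE\omega_j^2\le C\sum_iEa_i^2$ *and* $\sum_jE\omega_j\le C\sqrt q\sum_iEa_i$.

(b) $|H_j(s)-\phi_j(s_j)|+\operatorname{dist}(\partial_jH(s),\mathbb Re_j)\le C\{\omega_j(s)+E\omega_j\}$ *on $Q$.*

(c) $|\phi_j'|\le C$. *If $E\omega_j\le c$, then $|\phi_j'|\ge c$ everywhere.*

(d) $\sup_Q|H-\phi|\le C\sum_jE\omega_j$.

*Proof.* Fix $j$. Put $y_j=EH_j(S^j)$, $b_j(s)=|H_j(s^j)-y_j|$, and

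$$\omega_j(s)=\Big\{\sum_{i\ne j}B_{ij}(s^i)^2\Big\}^{1/2}+\max_{1\le i\le q}b_j(s^i).$$

Note that $b_j(s)=b_j(s^j)\le\omega_j(s)$. For $i\ne j$ let $\delta_i=\int_0^1|\partial_iH_j(s^j)|\,ds_i$. Then

$$\max_ib_j(s^i)\le b_j(s)+\Big(\sum_{i\ne j}\delta_i^2\Big)^{1/2}.$$

By (F1) and (A.3), $Eb_j^2+\sum_{i\ne j}E\delta_i^2\le CEa_j^2$. Resampling one coordinate at a time gives $Eb_j\le\sum_{i\ne j}E\delta_i\le C\sqrt q\,Ea_j$. Together with $\sum_{j\ne i}B_{ij}(s^i)^2=a_i(s)^2$, these bounds prove (a).

Define $\phi_j$ by the differential equation

$$\phi_j(0)=y_j,\qquad\phi_j'(x)=\frac{F_j'(x)\cdot G_j'(\phi_j(x))}{|G_j'(\phi_j(x))|^2},$$

whose right side is bounded and Lipschitz. Put

$$R_j(x)=F_j(x)-F_j(0)-G_j(\phi_j(x))+G_j(y_j).$$

Then $R_j(0)=0$, the derivative $R_j'$ is $C$-Lipschitz, and

$$|R_j'(x)|=\operatorname{dist}\big(F_j'(x),\mathbb RG_j'(\phi_j(x))\big).$$

Let $t=H(s^j)$, and obtain $t'$ from $t$ by replacing its $j$th coordinate with $\phi_j(s_j)$. Additivity gives

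$$F(s)=G(t')+G_j(t_j)-G_j(y_j)+R_j(s_j).$$

Since $G^{-1}$ is Lipschitz,

$$|H_j(s)-\phi_j(s_j)|\le C\{b_j(s)+|R_j(s_j)|\}. \tag{A.9}$$

Let $\theta_i(s)$ be the $i$th row of $DF(s)^{-1}$. Both $\theta_i(s)$ and $\theta_i(s^i)$ are orthogonal to the $q-1$ linearly independent vectors $F_k'(s_k)$, $k\ne i$. They are therefore parallel, and their lengths are comparable. With $v=G_j'(\phi_j(s_j))$, (A.2) gives

$$|R_j'(s_j)|^2\le C\sum_{i\ne j}(\theta_i(s)\cdot v)^2\le C\sum_{i\ne j}(\theta_i(s^i)\cdot v)^2. \tag{A.10}$$

Put $\mu_i=\operatorname{ess\,sup}_y|\theta_i(s)\cdot G_j''(y)|$. The one-dimensional Sobolev inequality yields

$$\sum_i\mu_i^2\le C\int_{-\kappa}^{1+\kappa}\big\{|DF(s)^{-1}G_j''(y)|^2+|DF(s)^{-1}G_j'''(y)|^2\big\}\,dy\le C.$$

Now $B_{ij}(s^i)=\theta_i(s^i)\cdot G_j'(H_j(s^i))$. Applying (A.9) at $s^i$, we get for $i\ne j$

$$|\theta_i(s^i)\cdot v|\le|B_{ij}(s^i)|+C\mu_i\{b_j(s^i)+|R_j(s_j)|\}.$$

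Substitution in (A.10) gives, at every $s\in Q$,

$$|R_j'(s_j)|\le C\{\omega_j(s)+|R_j(s_j)|\}. \tag{A.11}$$

Integrate over the coordinates other than $s_j$ and apply Gronwall's inequality. This gives

$$\sup|R_j|+\int_0^1|R_j'|\le CE\omega_j. \tag{A.12}$$

By (A.2),

$$\operatorname{dist}(\partial_jH(s),\mathbb Re_j)\le C\operatorname{dist}\big(G_j'(H_j(s)),\mathbb RF_j'(s_j)\big)\le C\{|R_j'(s_j)|+|H_j(s)-\phi_j(s_j)|\}.$$

So (b) follows from (A.9), (A.11) and (A.12).

If $E\omega_j$ is small, (A.12) and the Lipschitz property give $|R_j'|\le1/(2M)$ everywhere. Since $F_j'=\phi_j'G_j'(\phi_j)+R_j'$ and $|F_j'|\ge1/M$, this proves (c).

Finally, $F(s)-G(\phi(s))=z_0+\sum_jR_j(s_j)$ for a constant vector $z_0$. The left side has norm at most $C|H(s)-\phi(s)|$. Averaging and using (b) and (A.12) gives $|z_0|\le C\sum_jE\omega_j$. The same bound then holds for $\sup_Q|F-G\circ\phi|$, which proves (d). ∎

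We now prove Theorem 1. The inequality $w\le d$ follows by coupling $F(S)$ with $G(\iota S)$. Since $d\le2M$ on $\mathcal F$, it remains to treat $w\le\epsilon$ with $0<\epsilon\le c$. The two lemmas give

$$\sum_jE\omega_j^2+E|H(S)-\phi(S)|^2\le Cq\epsilon^{1/52}.$$

By (c), all but $Cq\epsilon^{1/52}$ of the $\phi_j$ are monotone. For these indices set $\iota_j(x)=x$ if $\phi_j$ increases, and $\iota_j(x)=1-x$ if it decreases. Take $T$ from (A.4). The monotone coupling is optimal on the line, so

$$E\{\phi_j(S_j)-\iota_j(S_j)\}^2\le E\{\phi_j(S_j)-T_j\}^2.$$

For the other indices set $\iota_j(x)=x$, and use $E(H_j(S)-S_j)^2\le2+2E(H_j(S)-T_j)^2$. Summing and applying (A.4) gives $E|H(S)-\iota S|^2\le Cq\epsilon^{1/52}$. As $G$ is Lipschitz, $d(G,F)\le C\epsilon^{1/104}$. Let $\epsilon\downarrow w(F,G)$. ∎

### A.3. Proof for Theorem 2

*Upper bound.* Each $F_j$ is $M$-Lipschitz and bounded by $M$. To approximate it uniformly within $\epsilon/2$, it suffices to use $(C/\epsilon)^q$ starting points and $C^q$ choices at each of $C/\epsilon$ steps. Choosing one member of $\mathcal F$ from each nonempty product cell gives $\log|\mathcal G|\le Cq^2/\epsilon$.

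Let $G_0\in\mathcal G$ approximate $F$. The summands are independent and centered, so $E|F(S)-G_0(S)|^2\le q\epsilon^2$. Hence $w(F,G_0)\le\epsilon$.

Put $\Upsilon=\max_{u\in\mathcal U}|n^{-1}\sum_ku(Z_k)-\int u\,dP_F|$. Each average is an $M/\sqrt n$-Lipschitz function of $nq$ independent uniform variables. Since $nq\epsilon^2=q^2/\epsilon\ge n^{1/3}$, (F2) and a union bound give $\Upsilon\le C\epsilon\sqrt q$ with the stated probability.

The criterion in (6) is at most $\Upsilon+\epsilon\sqrt q$ at $G_0$, and so also at $\widehat G$. The test function for the pair $(\widehat G,G_0)$ then gives

$$w(\widehat G,F)\le3\epsilon+2\Upsilon/\sqrt q\le C\epsilon.$$

Theorem 1 proves the bound in probability. The risk bound follows because $d\le2M$ on $\mathcal F$, which also covers $q>n$. The perturbation in Remark 3 increases $\Upsilon$ by at most $\nu\sqrt q$, and this proves that remark.

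*Lower bounds.* The loss $d$ is a pseudometric. In both constructions below, each $F_j$ is within $1/10$ of $(x-\frac12)e_j$ in $L^2$. Mismatched or reversed reference curves are at distance at least $6^{-1/2}>4/10$. So the identity attains the minimum in (4) between any two hypotheses.

First take $F_j(x)=(x-\frac12+\xi_j\delta\sin2\pi x)e_j$, with $\xi\in\{0,1\}^q$ and $\delta=cn^{-1/2}$. Changing one $\xi_j$ preserves the support and changes the density by a factor $1+O(\delta)$. Neighboring sample laws therefore have squared Hellinger distance at most $Cn\delta^2$. Also, $d$ is at least $c\delta$ times the normalized Hamming distance. Assouad's lemma gives $\mathcal R_{n,q}\ge cn^{-1/2}$. This also gives $\mathcal R_{n,q}\ge c\min(1,q/n)$ for bounded $q$.

For large $q$, put $m=\lfloor q/2\rfloor$. At least half of all $m\times m$ sign matrices have operator norm at most $C\sqrt m$. Greedy packing at Hamming distance $m^2/4$, followed by rescaling, gives at least $\frac12e^{m^2/8}$ matrices $\Theta$ with

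$$\|\Theta\|_{\rm op}\le1,\qquad|\Theta-\Theta'|^2\ge cm\quad(\Theta\ne\Theta').$$

Write $s-\frac12\mathbf 1=(x,y,x')$ with $x,y\in\mathbb R^m$. Put $F^\Theta(s)=(x,\ y+\delta\Theta x,\ x')$, where $\delta=c\min(1,q/n)$. These maps lie in $\mathcal F$ and are separated in $d$ by a constant multiple of $\delta$.

Let $P_*$ be the product law under which $x,x'$ are uniform and each $y_i$ has density $(1+2\delta)^{-1}\exp\{-(|y_i|-\frac12)_+/\delta\}$. For $y_i$ uniform on $[-\frac12,\frac12]$ and any $u$, we have $E(|y_i+u|-\frac12)_+\le u^2/2$. Hence

$$\mathrm{KL}(P_{F^\Theta}\,\|\,P_*)\le m\log(1+2\delta)+\tfrac12\delta E|\Theta x|^2\le3m\delta.$$

The mutual information between a uniformly chosen $\Theta$ and the sample is at most $3nm\delta$, which is a small multiple of $m^2$. Fano's lemma gives $\mathcal R_{n,q}\ge c\delta$. ∎

### A.4. Proof for Theorem 4

*Part (i), localization.* If $|u''|\le2M$ and $\|u\|_{L^2}\le1$, interpolation gives $\sup|u|+\sup|u'|\le C\|u\|_{L^2}^{1/3}$. For vector-valued $u$, apply this to each unit projection. Thus, on the event of Theorem 2 and for large $C_0$, we can relabel $\widehat G$ so that

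$$\|\widehat G-F\|_*\le Cq\{\sqrt q\,d(\widehat G,F)\}^{1/3}\le\tau.$$

Relabel $\check G$ in the same way, which preserves (7). Then $F$ is feasible in (7), and both estimators lie in $\mathcal F_0=\{G\in\mathcal F:\|G-F\|_*\le2\tau\}$.

For $G\in\mathcal F_0$, the maps $G^{-1}\circ F$ and $F^{-1}\circ G$ move points of $Q$ by at most $4M\tau$. Within that distance of $Q$, the definition of $\mathcal F_0$ and (A.1) give

$$|D(G^{-1}\circ F)-I_q|\le C\tau,\qquad\tfrac12\le\det D(G^{-1}\circ F)\le2. \tag{A.13}$$

*The supports.* Put $\epsilon=n^{-r/(r+1)}$. Apply (F4) to the $q^2$ scalar functions. This gives a net in $\mathcal F_0$ of radius $q^2\epsilon$ for the distance $\sup_Q|G-G'|$. The logarithm of its size is at most $Cq^2\epsilon^{-1/r}=Cq^2n\epsilon$.

Let $\epsilon'=2Mq^2\epsilon$. If the net point $G'$ approximates $G$, then

$$G'([\epsilon',1-\epsilon']^q)\subset G(Q)\subset G'([-\epsilon',1+\epsilon']^q).$$

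By (A.13), the outer and inner sets differ in $P_F$-measure by at most $Cq\epsilon'$. By a union bound, with probability at least $1-e^{-n\epsilon}$, every outer set that contains all the data has $P_F$-measure at least $1-Cq^2\epsilon$.

From now on, take $G=\check G$ in the definitions of $H$ and $K$. We have shown that $\operatorname{vol}(Q\setminus K(Q))\le Cq^3\epsilon$. Comparing $\check G$ with $F$ in (7), and using (A.13) for $\widehat G$, gives

$$\operatorname{vol}(K(Q)\setminus Q)\le4\operatorname{vol}(Q\setminus K(Q))+2/n.$$

Therefore

$$\operatorname{vol}(Q\,\triangle\,K(Q))\le\delta:=Cq^3\epsilon. \tag{A.14}$$

*The faces.* On the face $\{s_i=b\}$ of $Q$, with $b\in\{0,1\}$, put $\Delta_{ib}=H_i-b$. Let $\bar\Delta=\max_{i,b}\sup|\Delta_{ib}|$, so that $\bar\Delta\le C\tau$.

Take $s$ on the face $\{s_i=0\}$ with all other coordinates in $[4\bar\Delta,1-4\bar\Delta]$. Since $\partial_lH_l\ge1/2$ on $Q$, we have $H_l(s)\in[\bar\Delta,1-\bar\Delta]$ for $l\ne i$. Let $0<t<c_0|\Delta_{i0}(s)|$.

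- If $\Delta_{i0}(s)<0$, then $s+te_i\in Q\setminus K(Q)$.
- If $\Delta_{i0}(s)>0$, then $s-te_i\in K(Q)\setminus Q$.

The excluded part of the face has measure at most $8q\bar\Delta$. The case $b=1$ is symmetric. Thus (A.14) gives

$$\int|\Delta_{ib}|\le C(\delta+q\bar\Delta^2). \tag{A.15}$$

Since $H(Q)\subset(-\kappa,1+\kappa)^q$, we may differentiate $\sum_l\check G_l(H_l(s))=F(s)$ up to $r$ times in $s_j$. At order $k$, the terms on the left other than $D\check G(H)\,\partial_j^kH$ contain at least two lower-order derivatives of the same $H_l$. The Cauchy–Schwarz inequality in $l$ and induction give $|\partial_j^kH|\le C$ for $k\le r$.

For $0<h\le1$, Taylor expansion on intervals of length about $h$ gives

$$\int_0^1|u'|\le C\Big\{h^{-1}\int_0^1|u|+h^{r-1}\sup|u^{(r)}|\Big\}.$$

Apply this along the $j$th coordinate of a face, with $h=(\delta+q\bar\Delta^2)^{1/r}$. We obtain

$$\int|\partial_j\Delta_{ib}|\le C\Gamma,\qquad\Gamma=(\delta+q\bar\Delta^2)^{1-1/r}.$$

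Hence $\sum_iEa_i\le Cq^2\Gamma$, and Lemma A.2 yields

$$\sum_jE\omega_j+\sup_Q|H-\phi|+E|\operatorname{off}DH|\le Cq^{5/2}\Gamma. \tag{A.16}$$

Each $\Delta_{ib}$ is therefore within $Cq^{5/2}\Gamma$ of a constant. With (A.15), this gives $\bar\Delta\le Cq^{5/2}\Gamma$. Since $r\ge3$ and $\bar\Delta\le Cc_1q^{-10}$,

$$\Gamma\le\delta^{1-1/r}+q^{2/3}\bar\Delta^{4/3}\le\delta^{1-1/r}+Cq^{19/6}\bar\Delta^{1/3}\Gamma\le\delta^{1-1/r}+\Gamma/2$$

for small $c_1$. So $\Gamma\le2\delta^{1-1/r}$, and (A.16) proves (8). Lemma A.2(c) gives $c\le|\phi_j'|\le C$. Each $\phi_j$ is increasing because it is uniformly within $1/4$ of the identity.

*Part (ii).* Fix a nonzero smooth $\psi$ supported in $(0,1)$ with $\int\psi=0$. Put $N=\lceil n^{1/(r+1)}\rceil$ and $\delta=cN^{-r}$. For $\xi\in\{\pm1\}^N$ define

$$F^\xi(s)=s-\tfrac12\mathbf 1+u_\xi(s_1)e_2,\qquad u_\xi(x)=\delta\sum_{l=0}^{N-1}\xi_l\psi(Nx-l).$$

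These maps lie in $\mathcal F$ and preserve volume. Changing one sign changes the sample law by at most $Cn\delta/N\le1/2$ in total variation.

All the supports contain $\Omega=\{z\in[-\frac12,\frac12]^q:|z_2|\le\frac14\}$. For $G\in\mathcal F$ put $J=D(G^{-1})$. Keeping only the first column in (5) gives

$$\ell(G,F^\xi)\ge\int_\Omega\operatorname{dist}\big(J(z)\{e_1+u_\xi'(z_1+\tfrac12)e_2\},\mathcal A\big)\,dz.$$

For small $y$, the distances from $J(e_1+ye_2)$ and $J(e_1-ye_2)$ to $\mathcal A$ sum to at least $c|y|$. If the nearest axes agree, this follows from (A.2). If they differ, the sum is at least $c-C|y|$.

Split the integral into $N$ slabs in $z_1$. For fixed $G$, the $l$th slab depends only on $\xi_l$, and its two values sum to at least $c\delta$. Averaging over $\xi$, as in Assouad's lemma, gives risk at least $cN\delta\ge cn^{-(r-1)/(r+1)}$.

*Part (iii).* The lower bound is in Theorem 2. Let $\epsilon_n$ be the right side of (8). For $r\ge4$ and $C_0\ge100$, we have $q\epsilon_n\le Cn^{-0.53}$.

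Let $\check\Xi_j$ and $\Xi_j$ be the empirical quantile functions of $(\check S_{kj})_k$ and of the true components $(S_{kj})_k$. Sorting does not increase the maximum distance between two lists. So, on the event in (i),

$$\sup|\check\Xi_j-\phi_j\circ\Xi_j|\le\epsilon_n. \tag{A.17}$$

Put $\widehat F(s)=\check G\big((\check\Xi_j(s_j))_j\big)$, with arguments clipped to $[0,1]$. On the event in (i) the clipping has no effect, and $F=\check G\circ H$ gives

$$d(\widehat F,F)^2\le C\epsilon_n^2+\frac Cq\sum_j\sup_x|\Xi_j(x)-x|^2.$$

The last term has expectation at most $C/n$ by the Dvoretzky–Kiefer–Wolfowitz inequality. Off that event, $d\le2M$. Thus $E\,d(\widehat F,F)\le Cn^{-1/2}$. ∎

### A.5. Proof for Theorem 5

Write $\|\cdot\|_n$ for the empirical $L^2$ norm, and $\Pi$ for the projection on the polynomial regressors. Relabeling does not change their span, provided that the order of ties is reversed with the coordinate. We work on the event of Theorem 4(i). Since $\check S_{kj}=\check\Xi_j(\widehat S_{kj})$ for any order of ties, (8), (A.17) and $\phi_j'\ge c$ give

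$$\max_{k,j}|S_{kj}-\Xi_j(\widehat S_{kj})|\le C\epsilon_n. \tag{A.18}$$

Put $v_j(x)=\Xi_j(x)-x$ and $t_n=(\log n/n)^{1/2}$. The difference of two uniform order statistics $m$ places apart has the law of the $m$th order statistic. Bernstein's inequality and a union bound therefore give, with probability tending to one,

$$\max_j\sup|v_j|\le Ct_n,\qquad\max_j\sup_{|x-y|\le1/L}|v_j(x)-v_j(y)|\le Ct_nL^{-1/2}.$$

In particular, $\max_{k,j}|\widehat S_{kj}-S_{kj}|\le Ct_n$.

We have $g_j\circ\Xi_j=g_j+g_j'v_j+O(t_n^2)$. Apply (F5) to $g_j$, $g_j'v_j$ and $f$, and use (A.18). The vector $\mathbf g$ with entries $\sum_jg_j(S_{kj})+f(U_k)$ then satisfies

$$\|(I-\Pi)\mathbf g\|_n\le Cq\,(\epsilon_n+L^{-4}+t_nL^{-1/2})=o(n^{-1/2}). \tag{A.19}$$

Similarly, (C3) gives $\|(I-\Pi)(\mathbf X-\mathbf V)\|_n\le Cq(L^{-1}+t_n)\to0$.

Let $\Psi_k$ contain the constant and the normalized Legendre polynomials of degrees $1,\dots,L$ in each $S_{kj}$ and in $U_k$. Define $\widehat\Psi_k$ in the same way from $\widehat S_{kj}$. The polynomial of degree $l$ is $O(l^{1/2})$, and its derivative is $O(l^{5/2})$. Hence

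$$|\Psi_k|^2\le CqL^2,\qquad\max_k|\widehat\Psi_k-\Psi_k|\le C\sqrt q\,L^3t_n\to0.$$

By (C2), $E\Psi_k\Psi_k^T\succeq cI$. The empirical Gram matrix of the $\Psi_k$ has mean squared Frobenius error at most $Cq^2L^4/n\to0$. So the empirical Gram matrix of the $\widehat\Psi_k$ has smallest eigenvalue bounded away from zero, with probability tending to one.

Since $E\Psi_kV_k^T=0$, we also have

$$\Big|n^{-1}\sum_k\widehat\Psi_kV_k^T\Big|=O_p\big(L\sqrt{q/n}\big)+o_p(1)=o_p(1).$$

Thus $\|\Pi\mathbf V\|_n=o_p(1)$, and $\widetilde{\mathbf X}=(I-\Pi)\mathbf X$ satisfies $\|\widetilde{\mathbf X}-\mathbf V\|_n=o_p(1)$.

The least squares formula is

$$\sqrt n(\widehat\beta-\beta)=\big(n^{-1}\widetilde{\mathbf X}^T\widetilde{\mathbf X}\big)^{-1}n^{-1/2}\,\widetilde{\mathbf X}^T\{\boldsymbol\varepsilon+(I-\Pi)\mathbf g\}.$$

The matrix in parentheses is $\Sigma+o_p(1)$. The term containing $\mathbf g$ is $o_p(1)$ by (A.19) and the Cauchy–Schwarz inequality. Since $\widetilde{\mathbf X}$ depends only on the covariates, $n^{-1/2}(\widetilde{\mathbf X}-\mathbf V)^T\boldsymbol\varepsilon$ has conditional second moment $\sigma^2\|\widetilde{\mathbf X}-\mathbf V\|_n^2=o_p(1)$.

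This proves the expansion in (9), and Lyapunov's theorem gives the normal limit. With the true components in place of $\widehat S_{kj}$, the same argument applies without the terms in $\epsilon_n$ and $t_n$. ∎
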